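# A Short Proof of the Approximation Theorem for Zonal Function Networks on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zonal function (ZF) network on the sphere $S^q$ is a finite sum $\sum_\xi c_\xi\,\phi(x\cdot\xi)$. Mhaskar, Narcowich and Ward bounded the $L^p$ error of explicit ZF networks by the degree of polynomial approximation of the target, plus a term depending on $\phi$. Their theorem assumes that $\phi$ is continuous with nonzero Legendre coefficients, and that the scattered centers are sufficiently dense for the degrees involved. We give a short proof for all $q\ge1$ and $1\le p\le\infty$, including the existence of the quadrature weights and delayed means that define the networks. The proof rests on one inequality, obtained by multiplying a polynomial by a reproducing kernel or its square. For $p<2$ it gives the exponent stated in the theorem, where the original argument gives $q$ times that exponent.

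## 1 Introduction

Measurements on a sphere are seldom taken on a grid, and a model built from them has to use whatever sites are available. ZF networks suit this purpose, since they place one copy of a fixed function $\phi$ at each site. The basic question is how their accuracy compares with that of spherical polynomials.

Mhaskar, Narcowich and Ward answered this question in [10, Theorem 4.2]. Let $\phi$ be continuous with nonzero Legendre coefficients, and let the mesh norm of the sites be at most a small multiple of $1/(n+M)$. They construct a network, linear in the target $f$, whose $L^p$ error is at most a constant times

$$E_{n,p}(f)+\frac{n^{\beta}E_{M,\infty}(\phi)}{m_N}\,\|f\|_p,\qquad \beta:=\max\Big(0,\frac1p-\frac12\Big).$$

Here $E$ denotes the error of best polynomial approximation, $N$ is comparable to $n$, and $m_N$ is the least modulus of the eigenvalues of convolution with $\phi$ in degrees up to $N$. For continuous $f$ and $p=\infty$, the network can be computed from the values of $f$ at the sites.

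Most of the work in that proof lies in two imported results. One is the theorem of [11] on Marcinkiewicz–Zygmund inequalities and positive quadrature. The other is Stein's construction of delayed means from Cesàro means [15]. Filbir and Themistoclakis [6] later obtained delayed means from a product of two reproducing kernels. The most elementary proof of the Marcinkiewicz–Zygmund inequalities that we know, by Filbir, Hielscher, Jahn and Ullrich [4], uses this product together with integral estimates for its derivative, a partition of the sphere, and the Riesz–Thorin theorem. Other approaches use localized kernels [1, 13]. Recent work on these networks, such as the Hilbert space analysis of Li, Mao and Xu [8], still takes the quadrature formula as an input.

Our proof needs no partition, no estimate for the decay or the derivative of a kernel, no Cesàro means, no interpolation theorem, and no lower Marcinkiewicz–Zygmund inequality. Its main tool is Lemma 2.1, which follows from the Cauchy–Schwarz inequality and a count of dimensions. Apart from the basic facts about spherical harmonics, we quote only Bernstein's inequality for trigonometric polynomials and Farkas' lemma.

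Several ideas are borrowed. The networks, and the subtraction of a polynomial from $\phi$, come from [10]. The kernel in Theorem 3.1 is that of [6]. Multiplying by a power of a reproducing kernel is a device from the univariate large sieve method; see Lubinsky, Máté and Nevai [9]. Bernstein's inequality was applied to scattered points in [7], and quadrature weights were obtained by duality in [11]. The bound (2.6) for arbitrary positive quadrature formulas is known [2, 5]. Our contribution is to apply the multiplication device to a band of degrees, keeping a supremum norm under the integral. In this form it yields both the existence of the weights and every estimate that we need for them.

It also settles a difficulty with the exponent. For $p<2$, the last step in the proof of [10, Theorem 4.1] uses the Nikolskii inequality with the factor $N^\beta$, whereas that inequality gives $N^{q\beta}$. We prove the main theorem, [10, Theorem 4.2], with $\beta$ as stated. We prove the auxiliary result [10, Theorem 4.1] with $q\beta$ in place of $\beta$, and show that its printed form fails for $q=3$, $p=1$. All formulas and numbers quoted from [10] refer to its preprint version.

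Section 2 contains the basic inequality and the quadrature formula. Section 3 treats delayed means, Section 4 proves the approximation theorem, and Section 5 gives two examples.

## 2 Polynomials on the sphere

### 2.1 Spherical harmonics

Fix $q\ge1$. Let $\mu$ be the surface measure on $S^q\subset\mathbb R^{q+1}$, normalized to have mass $1$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $\|\cdot\|_{\nu,p}$ for that of $L^p(\nu)$. For a function $g$ on $[-1,1]$, $\|g\|_p$ means the norm of $y\mapsto g(x\cdot y)$, which is independent of $x\in S^q$. The letter $c$ denotes positive constants depending only on $q$, unless we say otherwise, and $a\sim b$ means $c^{-1}b\le a\le cb$.

The following facts are standard [12]. The space $L^2(\mu)$ is the orthogonal sum of the spaces $H_\ell$ of spherical harmonics of degree $\ell\geq0$. The space $\Pi_n:=H_0\oplus\dots\oplus H_n$ consists of the restrictions of polynomials of degree at most $n$. The dimensions are

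$$d_\ell:=\dim H_\ell\sim(\ell+1)^{q-1},\qquad D_n:=\dim\Pi_n=\Big(1+\frac{2n}q\Big)\prod_{j=1}^{q-1}\Big(1+\frac nj\Big)\sim(n+1)^q. \tag{2.1}$$

In particular, $D_{3n}\le3^qD_n$.

The reproducing kernel of $H_\ell$ is $Z_\ell(x\cdot y)$, where $Z_\ell$ is a real polynomial of degree $\ell$ with $Z_\ell(1)=\|Z_\ell\|_\infty=\|Z_\ell\|_2^2=d_\ell$. Thus $K_n:=Z_0+\dots+Z_n$ gives the reproducing kernel of $\Pi_n$, and $K_n(1)=\|K_n\|_2^2=D_n$. If $\phi\in C[-1,1]$ has the orthogonal expansion $\sum_\ell\lambda_\ell Z_\ell$, the Funk–Hecke formula states that

$$\int\phi(x\cdot y)Y(y)\,d\mu(y)=\lambda_\ell Y(x),\qquad Y\in H_\ell. \tag{2.2}$$

### 2.2 Inequalities and quadrature

Let $\Pi_{[a,b]}$ be the sum of the spaces $H_\ell$ with $\ell\ge0$ and $a\le\ell\le b$, and let $D$ be its dimension. Its reproducing kernel at any point has squared norm $D$. Hence, for $G\in\Pi_{[a,b]}$ and $1\le p\le2$,

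$$\|G\|_\infty^2\le D\|G\|_2^2\le D\|G\|_\infty^{2-p}\|G\|_p^p.$$

This gives the Nikolskii inequalities

$$\|G\|_\infty^p\le D\|G\|_p^p,\qquad \|G\|_2\le D^{1/p-1/2}\|G\|_p. \tag{2.3}$$

A *quadrature measure of order $L$* is a finitely supported positive measure $\nu$ such that $\int P\,d\nu=\int P\,d\mu$ for all $P\in\Pi_L$.

For an integer $s\ge0$, put $u_x(y):=K_s(x\cdot y)/D_s$. Then $u_x\in\Pi_s$ and $u_x(x)=1$. If $\nu$ is $\mu$ or a quadrature measure of order $2s$, then

$$\int u_x(y)^2\,d\nu(x)=\frac1{D_s},\qquad y\in S^q. \tag{2.4}$$

**Lemma 2.1.** *Let $\nu$ be $\mu$ or a quadrature measure of order $2s$. For $p\in\{1,2\}$ and $P\in\Pi_{[a,b]}$,*

$$\int|P|^p\,d\nu\le\int\big\|Pu_x^{2/p}\big\|_\infty^p\,d\nu(x)\le\frac{\dim\Pi_{[a-2s,\,b+2s]}}{D_s}\,\|P\|_p^p. \tag{2.5}$$

*Proof.* The first inequality holds because $u_x(x)=1$. The polynomial $Pu_x^{2/p}$ has degree at most $b+2s$. It is orthogonal to every polynomial $Q$ of degree less than $a-2s$, because $Qu_x^{2/p}$ has degree less than $a$. It therefore lies in $\Pi_{[a-2s,b+2s]}$, and (2.3) gives

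$$\big\|Pu_x^{2/p}\big\|_\infty^p\le\dim\Pi_{[a-2s,\,b+2s]}\int|P(y)|^pu_x(y)^2\,d\mu(y).$$

Integrate with respect to $d\nu(x)$ and use (2.4). ∎

**Corollary 2.1.** *Let $\nu$ be a quadrature measure of order $N\ge1$. Then*

$$\|P\|_{\nu,p}\le c\|P\|_p,\qquad P\in\Pi_N,\quad p\in\{1,2\}, \tag{2.6}$$

$$\|Y\|_{\nu,2}^2\le c\,(1+\ell/N)^{q-1}\|Y\|_2^2,\qquad Y\in H_\ell,\quad \ell\ge0. \tag{2.7}$$

*Proof.* Take $s=\lfloor N/2\rfloor$ in (2.5), so that $D_s\sim N^q$. The numerator in (2.5) is at most $D_{2N}\le cN^q$ when $[a,b]=[0,N]$, and at most $cN(\ell+N)^{q-1}$ when $a=b=\ell$. ∎

The lemma also produces quadrature measures. The *mesh norm* of a finite nonempty set $\mathcal C\subset S^q$ is $\delta_{\mathcal C}:=\max_x\operatorname{dist}(x,\mathcal C)$, where distance is geodesic. We use two classical results.

* *Bernstein's inequality* [3, Chapter 4]. A trigonometric polynomial $t$ of order at most $m$ satisfies $\max|t'|\le m\max|t|$.
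* *Farkas' lemma*, in Carathéodory's form [14, Chapter 7]. Let $\Lambda,\Lambda_1,\dots,\Lambda_J$ be linear functionals on a real space of finite dimension $D$. If $\Lambda(P)\ge0$ whenever all $\Lambda_j(P)\ge0$, then $\Lambda$ is a nonnegative combination of at most $D$ of the $\Lambda_j$.

**Theorem 2.1.** *Let $\alpha_q:=1/(2\cdot3^{q+1})$, and let $L$ be an integer with $1\le L\le\alpha_q/\delta_{\mathcal C}$. Then there is a quadrature measure of order $L$ supported on at most $D_L$ points of $\mathcal C$.*

*Proof.* By Farkas' lemma, it suffices to show that $\int P\,d\mu\ge0$ for every real $P\in\Pi_L$ that is nonnegative on $\mathcal C$.

Take $s=L$ and fix $x\in S^q$. The polynomial $Pu_x^2\in\Pi_{3L}$ equals $P(x)$ at $x$, and is nonnegative at a point of $\mathcal C$ within distance $\delta_{\mathcal C}$ of $x$. On a great circle through these two points it is a trigonometric polynomial of order at most $3L$. Bernstein's inequality therefore gives

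$$P_-(x):=\max(0,-P(x))\le3L\delta_{\mathcal C}\,\|Pu_x^2\|_\infty.$$

By (2.5) with $p=1$ and $\nu=\mu$,

$$\int P_-\,d\mu\le3L\delta_{\mathcal C}\,\frac{D_{3L}}{D_L}\,\|P\|_1\le\frac12\|P\|_1.$$

Hence $\int P\,d\mu=\|P\|_1-2\int P_-\,d\mu\ge0$. ∎

## 3 Polynomial approximation on the sphere

For $f\in L^p(\mu)$, let $E_{n,p}(f):=\min_{P\in\Pi_n}\|f-P\|_p$. A real univariate polynomial $\tau$ and a quadrature measure $\nu$ define the operators

$$Tf(x):=\int\tau(x\cdot y)f(y)\,d\mu(y),\qquad T^\nu f(x):=\int\tau(x\cdot y)f(y)\,d\nu(y).$$

For $1\le n\le N$, we call $\tau$ a *delayed mean kernel of type $(n,N,A)$* if

$$\deg\tau\le N,\qquad\|\tau\|_1\le A,\qquad TP=P\quad\text{for all }P\in\Pi_n.$$

Both operators then take values in $\Pi_N$. From now on, constants may also depend on $A$.

**Theorem 3.1** (cf. [6]). *For every $n\ge1$ there is a delayed mean kernel of type $(n,2n-1,A)$, with $A$ depending only on $q$.*

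*Proof.* Let $s=\lfloor(n-1)/2\rfloor$ and $\tau:=K_{n+s}K_s/D_s$. Its degree is $n+2s\le2n-1$. If $P\in\Pi_n$, then $Pu_x\in\Pi_{n+s}$, so $TP(x)=P(x)u_x(x)=P(x)$. By the Cauchy–Schwarz inequality, $\|\tau\|_1\le(D_{n+s}/D_s)^{1/2}$, which is bounded by (2.1). ∎

**Theorem 3.2.** *Let $\tau$ be of type $(n,N,A)$. For $1\le p\le\infty$ and $f\in L^p(\mu)$,*

$$\|Tf\|_p\le c\|f\|_p,\qquad\|f-Tf\|_p\le cE_{n,p}(f). \tag{3.1}$$

*If $\nu$ is a quadrature measure of order $N+n$, the same estimates hold for $T^\nu$ when $p=\infty$ and $f\in C(S^q)$.*

*Proof.* For $p<\infty$, Hölder's inequality gives $|Tf(x)|^p\le A^{p-1}\int|\tau(x\cdot y)|\,|f(y)|^p\,d\mu(y)$. Integrating, we get $\|Tf\|_p\le A\|f\|_p$, and this is immediate for $p=\infty$. By (2.6), $\int|\tau(x\cdot y)|\,d\nu(y)\le cA$, so $\|T^\nu f\|_\infty\le cA\|f\|_\infty$.

For $P\in\Pi_n$ we have $T^\nu P=TP=P$, since the integrand has degree at most $N+n$. The second estimate thus follows from the first, applied to $f-P$ with $P$ a best approximation to $f$. ∎

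## 4 Approximation by ZF networks

Let $\phi\in C[-1,1]$ be real, with expansion $\sum_\ell\lambda_\ell Z_\ell$. Put

$$m_N:=\min_{0\le\ell\le N}|\lambda_\ell|,\qquad E_{M,p}(\phi):=\min_{\deg Q\le M}\|\phi-Q\|_p,$$

where $Q$ ranges over univariate polynomials. Then $E_{M,p}(\phi)\le E_{M,\infty}(\phi)$ and $E_{M,2}(\phi)^2=\sum_{\ell>M}d_\ell\lambda_\ell^2$.

Assume $m_N>0$. Following [10], we define

$$\Phi_N^+g(x):=\int\sum_{\ell=0}^N\frac{Z_\ell(x\cdot y)}{\lambda_\ell}\,g(y)\,d\mu(y),\qquad\Phi^\nu g(x):=\int\phi(x\cdot y)g(y)\,d\nu(y).$$

The function $\Phi^\nu g$ is a ZF network whose centers are the atoms of $\nu$. We first approximate polynomials.

**Theorem 4.1.** *Let $N\ge1$ and $M\ge0$ be integers, let $m_N>0$, and let $\nu$ be a quadrature measure of order $M+N$. For $P\in\Pi_N$, the error $e:=P-\Phi^\nu\Phi_N^+P$ satisfies*

$$\|e\|_p\le c\,\frac{E_{M,p}(\phi)}{m_N}\,\|P\|_2,\qquad1\le p\le\infty. \tag{4.1}$$

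*With $h:=\min(M+1,N)$, it also satisfies*

$$\|e\|_2\le c\,h^{-(q-1)/2}\,\frac{E_{M,2}(\phi)}{m_N}\,\|P\|_2. \tag{4.2}$$

*Proof.* Let $R:=\Phi_N^+P\in\Pi_N$ and $d\sigma:=R\,(d\mu-d\nu)$. Parseval's identity gives $\|R\|_2\le\|P\|_2/m_N$. By (2.2), $P(x)=\int\phi(x\cdot y)R(y)\,d\mu(y)$. Since $\sigma$ annihilates $\Pi_M$, it follows that

$$e(x)=\int\phi(x\cdot y)\,d\sigma(y)=\int(\phi-Q)(x\cdot y)\,d\sigma(y),\qquad\deg Q\le M. \tag{4.3}$$

By (2.6), the total variation of $\sigma$ is at most $c\|R\|_2$. Minkowski's integral inequality now gives (4.1).

Let $e_\ell$ be the component of $e$ in $H_\ell$. By (4.3) and (2.2),

$$\|e_\ell\|_2^2=\int e\,\overline{e_\ell}\,d\mu=\lambda_\ell\int\overline{e_\ell}\,d\sigma.$$

This vanishes for $\ell\le M$. For $\ell>M$ we have $1+\ell/N\le2\ell/h$, so the Cauchy–Schwarz inequality, (2.6) and (2.7) give

$$\Big|\int\overline{e_\ell}\,d\sigma\Big|\le\|R\|_2\|e_\ell\|_2+\|R\|_{\nu,2}\|e_\ell\|_{\nu,2}\le c\,(\ell/h)^{(q-1)/2}\|R\|_2\|e_\ell\|_2.$$

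Hence $\|e_\ell\|_2^2\le c\,h^{1-q}d_\ell\lambda_\ell^2\|R\|_2^2$. Summing over $\ell>M$ gives (4.2). ∎

We now come to the main theorem. Let $k_q\geq1$ be the least integer greater than $(q-1)/2$.

**Theorem 4.2.** *Let $n\ge1$ and $M\ge0$ be integers, and put $N:=(k_q+1)n-1$ and $L:=N+\max(M,n)$. Let $\phi\in C[-1,1]$ be real with $m_N>0$.*

*There is a delayed mean kernel of type $(n,N,A)$ with $A$ depending only on $q$. Every finite set $\mathcal C\subset S^q$ with $(k_q+2)n+M\le\alpha_q/\delta_{\mathcal C}$ supports a quadrature measure of order $L$ with at most $D_L$ atoms.*

*For any kernel of type $(n,N,A)$ and any quadrature measure $\nu$ of order $L$, the following estimates hold, with $c$ depending only on $q$ and $A$.*

*(a) If $1\le p\le\infty$, $\beta=\max(0,1/p-1/2)$ and $f\in L^p(\mu)$, then*

$$\|f-\Phi^\nu\Phi_N^+Tf\|_p\le c\Big(E_{n,p}(f)+\frac{E_{M,\infty}(\phi)\,n^\beta}{m_N}\|f\|_p\Big).$$

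*(b) If $f\in C(S^q)$, then*

$$\|f-\Phi^\nu\Phi_N^+T^\nu f\|_\infty\le c\Big(E_{n,\infty}(f)+\frac{E_{M,\infty}(\phi)}{m_N}\|f\|_\infty\Big).$$

*Proof.* Since $N\ge2n-1$ and $L\le(k_q+2)n+M$, the existence statements follow from Theorems 3.1 and 2.1. Replacing $M$ by $\max(M,n)$ leaves $L$ unchanged and does not increase $E_{M,\infty}(\phi)$. So we may assume $M\ge n$, and then $L=M+N$ and $h\ge n$.

Let $P=Tf$ in case (a). Let $P=T^\nu f$ and $p=\infty$ in case (b). By Theorem 3.2, it is enough to show that $e=P-\Phi^\nu\Phi_N^+P$ satisfies

$$\|e\|_p\le c\,n^\beta\,\frac{E_{M,\infty}(\phi)}{m_N}\,\|P\|_p.$$

For $p\ge2$ this follows from (4.1), because $\|P\|_2\le\|P\|_p$. For $p<2$, (4.2) and (2.3) give

$$\|e\|_p\le\|e\|_2\le c\,n^{q\beta-(q-1)/2}\,\frac{E_{M,2}(\phi)}{m_N}\,\|P\|_p.$$

Finally, $q\beta-(q-1)/2\le\beta$ because $\beta\le1/2$. ∎

The following two remarks match this statement with [10, Theorem 4.2].

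**Remark 4.1.** In the notation of [10], $\lambda_\ell=\hat\phi(\ell)/d_\ell^q$, so $m_N$ is the same number. The surface measure is not normalized there. This changes the norms by bounded factors and leaves the networks unchanged, provided the quadrature measure has the same mass as the surface measure, as the proofs in [10] require. Our estimates hold for every quadrature measure of order $L$. They therefore apply to the weights of [10], whatever value the unspecified constant $\alpha_q$ has there.

**Remark 4.2.** The kernels in [10, Theorem 3.1] are allowed to have degree $m:=N+1$, although the proof of the main theorem there treats $Tf$ as an element of $\Pi_N$. Theorem 4.2 covers this degree too.

Write such a kernel as $\tau=\tilde\tau+bZ_m$, with $\deg\tilde\tau\le N$. The kernel $\tilde\tau$ still reproduces $\Pi_n$, and it gives the same networks because $\Phi_N^+$ annihilates $H_m$. It remains to bound $\|bZ_m\|_1$.

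The leading coefficient of $Z_m$ is $2^m\binom{m+(q-1)/2}{m}\sim2^m\sqrt{d_m}$ [16, §4.7]. Hence the top Fourier coefficient of $\tau(\cos\theta)\sin^{q-1}\theta$ has modulus comparable to $|b|\sqrt{d_m}$. The $L^1$ norm of this trigonometric polynomial is a constant multiple of $\|\tau\|_1$. Thus $\|bZ_m\|_1\le|b|\sqrt{d_m}\le cA$, and $\tilde\tau$ is of type $(n,N,cA)$.

## 5 Examples

Both examples use the Poisson kernel [12],

$$\psi_\rho(t):=\frac{1-\rho^2}{(1-2\rho t+\rho^2)^{(q+1)/2}}=\sum_{\ell=0}^\infty\rho^\ell Z_\ell(t),\qquad0<\rho<1.$$

It is positive, and $\|\psi_\rho\|_1=1$.

**Example 5.1.** Take $\phi=\psi_\rho$ and $M=2N$ in Theorem 4.2. Then $m_N=\rho^N$ and

$$E_{M,\infty}(\phi)\le\sum_{\ell>2N}\rho^\ell d_\ell\le c(\rho)\,n^{q-1}\rho^{2N}.$$

If $n\delta_{\mathcal C}$ is below a constant depending only on $q$, we obtain a network with at most $cn^q$ centers in $\mathcal C$. Its $L^p$ error is at most $cE_{n,p}(f)+c(\rho)\,n^{q}\rho^N\|f\|_p$. ∎

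**Example 5.2.** Under the hypotheses of Theorem 4.1, the estimates (4.1) and (2.3) give

$$\|P-\Phi^\nu\Phi_N^+P\|_p\le c\,N^{q\beta}\,\frac{E_{M,p}(\phi)}{m_N}\,\|P\|_p. \tag{5.1}$$

This is [10, Theorem 4.1] with $N^{q\beta}$ in place of $N^\beta$; the two agree if $p\ge2$ or $q=1$. We show that (5.1) fails with $N^\beta$ when $q=3$ and $p=1$.

Let $M=N=2n-1$, and let $\nu$ be any quadrature measure of order $2N$. Fix $z\in S^3$ and put $P(x):=\tau(x\cdot z)$, with $\tau$ as in Theorem 3.1. Then $\|P\|_1\le c$, and the component of $P$ in $H_n$ is $Z_n(x\cdot z)$. Define

$$\phi:=\psi_\rho+\sum_{\ell=0}^N(1-\rho^\ell)Z_\ell-\tfrac12Z_n.$$

All coefficients of $\phi$ are positive, $m_N=1/2$, and $E_{M,1}(\phi)\le1$. Moreover, $R:=\Phi_N^+P$ equals $P(x)+Z_n(x\cdot z)$, independently of $\rho$. By (4.3),

$$e(x)=\int\psi_\rho(x\cdot y)R(y)\,d\mu(y)-\int\psi_\rho(x\cdot y)R(y)\,d\nu(y).$$

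As $\rho\to1$, this tends to $R(x)$ at every $x$ outside the finite support of $\nu$. Fatou's lemma gives

$$\liminf_{\rho\to1}\|e\|_1\ge\|R\|_1\ge\|Z_n\|_1-c.$$

On $S^3$ we have $Z_n(\cos\theta)=(n+1)\sin((n+1)\theta)/\sin\theta$, so

$$\|Z_n\|_1=\frac{2(n+1)}\pi\int_0^\pi|\sin((n+1)\theta)|\sin\theta\,d\theta\ge\frac{2(n+1)}\pi\int_0^\pi\sin^2((n+1)\theta)\sin^2\theta\,d\theta=\frac{n+1}2.$$

With $N^\beta$ in (5.1) we would have $\|e\|_1\le c\sqrt n$ for all $\rho$, which is impossible for large $n$. Thus the exponent $\beta$ in Theorem 4.2 cannot be obtained through [10, Theorem 4.1] as printed. This is why we proved (4.2). ∎
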